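# High-Precision Normalization of the Exponential Mechanism for Covariance Estimation is #P-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

All eigenvectors of a covariance matrix can be released privately in one step, by running the exponential mechanism on the orthogonal group. The normalizing constant is the orthogonal Harish-Chandra–Itzykson–Zuber integral, which has also been a central object of multivariate statistics since 1960. Its complex analogue is a determinant, and no comparable formula is known in the real case. We prove that computing the real integral to $m$ bits, with $m$ given in unary, is #P-hard. This holds even when both arguments are multiples of one diagonal matrix with polynomially bounded integer entries. At the same precision, it is #P-hard to compute the mechanism's privacy loss between two neighboring datasets, or the likelihood of the eigenvalues of a real Gaussian sample covariance matrix. Exact evaluation of zonal polynomials is #P-hard as well. These results concern exponentially small error. They do not rule out efficient sampling, or approximation to inverse-polynomial error.

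## 1 Introduction

The exponential mechanism [McSherry and Talwar, 2007] turns a utility function of bounded sensitivity into an $\epsilon$-differentially private algorithm. It specifies the output density only up to a constant. That constant is needed to evaluate the likelihood of a release or its realized privacy loss, and computing it is a standard first step in building an exact sampler.

Amin et al. [2019] apply the mechanism to the covariance matrix $\mathbf C=\mathbf X\mathbf X^\top$ of a dataset $\mathbf X\in\mathbb R^{d\times n}$. They draw eigenvectors one at a time and divide the privacy budget among the draws. A joint draw would spend the budget once, but they point out that the available joint method relies on a Markov chain of unknown convergence time. In this work we ask whether the joint distribution can be computed explicitly.

For real symmetric matrices $\mathbf A$ and $\mathbf B$, the relevant constant is

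$$Z(\mathbf A,\mathbf B)=\int_{O(d)}\exp\big(\operatorname{tr}(\mathbf A\mathbf O\mathbf B\mathbf O^\top)\big)\,d\mathbf O ,$$

where $d\mathbf O$ is the Haar probability measure. Statisticians know it as ${}_0F_0(\mathbf A,\mathbf B)$, the factor through which the population covariance enters the density of the sample eigenvalues [James, 1960]. Over the unitary group, the integral is a $d\times d$ determinant times an elementary factor [Harish-Chandra, 1957, Itzykson and Zuber, 1980].

We show that the real integral has no efficiently evaluable formula unless $\mathrm{FP}=\#\mathrm P$. The reason appears when $\mathbf A$ is multiplied by a large imaginary number. Both integrals then become sums over permutations. Each inversion contributes a factor $-1$ in the complex case, which produces a determinant. In the real case it contributes $\mathrm i=\sqrt{-1}$, and the resulting sum can count perfect matchings.

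We prove the following.

- Computing $Z(\mathbf A,\mathbf B)$ within $2^{-m}$, for $m$ in unary, is #P-hard (Theorem 1).
- At that precision, the privacy loss of the joint mechanism between two given neighbors is #P-hard to compute, for every fixed rational $\epsilon>0$ (Corollary 1).
- The same holds for the log-likelihood of the eigenvalues of a real Wishart matrix, and of the eigenvalues released by the Gaussian mechanism (Corollary 2).
- Evaluating zonal polynomials exactly at positive integers is #P-hard (Corollary 3).
- An efficient algorithm that computes $Z$ within $2^{-m}$ on a $1-1/m$ fraction of random spectra would put #P in randomized polynomial time (Theorem 2).

We do not settle whether the joint mechanism can be *sampled* efficiently for arbitrary weights. Our hard instances are in fact easy to sample.

### 1.1 Releasing All Eigenvectors at Once

Assume that the columns of $\mathbf X$ have norm at most one, and call two datasets neighbors if they differ in one column. Fix public weights $w_1,\dots,w_d\in[0,1]$ and let $\mathbf W=\operatorname{diag}(w)$. The *joint mechanism* outputs an orthogonal matrix $\mathbf O$, with columns $\theta_j$, from the density

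$$p_{\mathbf X}(\mathbf O)=\frac{\exp\big(\frac\epsilon2\sum_j w_j\,\theta_j^\top\mathbf C\theta_j\big)}{Z(\frac\epsilon2\mathbf C,\mathbf W)} .$$

The sum has sensitivity at most one, so the mechanism is $\epsilon$-differentially private. Weights in $\{0,1\}$ give the private PCA of Chaudhuri et al. [2012]. Covariance estimation calls for unequal weights. If $\mathbf\Lambda$ holds the eigenvalues of $\mathbf C$, then

$$\|\mathbf C-\mathbf O\mathbf\Lambda\mathbf O^\top\|_F^2=2\sum_j\lambda_j^2-2\sum_j\lambda_j\,\theta_j^\top\mathbf C\theta_j ,$$

as in Lemma 6 of Amin et al. [2019]. Thus Frobenius error corresponds to weights proportional to the spectrum.

The privacy loss of an ordered pair of neighbors is $\epsilon(\mathbf X,\tilde{\mathbf X})=\max_{\mathbf O}\log\big(p_{\mathbf X}(\mathbf O)/p_{\tilde{\mathbf X}}(\mathbf O)\big)$. It is tied directly to the normalizing constant.

**Lemma 1.** *If $\tilde{\mathbf X}$ is obtained from $\mathbf X$ by replacing a zero column with $x$, then*

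$$\epsilon(\mathbf X,\tilde{\mathbf X})=\log Z(\tfrac\epsilon2\tilde{\mathbf C},\mathbf W)-\log Z(\tfrac\epsilon2\mathbf C,\mathbf W)-\tfrac\epsilon2\|x\|^2\min_j w_j .$$

This holds because the minimum of $x^\top\mathbf O\mathbf W\mathbf O^\top x$ over $\mathbf O$ is $\|x\|^2\min_jw_j$.

### 1.2 Related Work

The error rates of Amin et al. [2019] have since been improved to optimal ones by perturbation methods [Nikolov, 2023, d'Orsi and Novikov, 2025]. Our results concern computation and do not change those rates.

The distribution of a single eigenvector can be sampled efficiently [Kapralov and Talwar, 2013, Ge et al., 2021, Power, 2026]. Leake et al. [2021] sample the joint distribution over the unitary group, and Mangoubi et al. [2022] use it for private matrix approximation. Leake and Vishnoi [2021] pose real sampling as an open problem. High-precision normalizing constants are also the oracle behind the maximum entropy algorithms of Leake and Vishnoi [2020]. Theorem 1 rules out an efficient oracle of this kind for general real orbits, unless $\mathrm{FP}=\#\mathrm P$.

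The classical approach to $Z$ is its series in zonal polynomials [James, 1960, Muirhead, 1982]. The evaluation algorithms of Demmel and Koev [2006] and Koev and Edelman [2006] take superpolynomial time when both dimension and degree grow. We know of no earlier #P-hardness result for $Z$ or for zonal polynomials. The closest results are the algebraic hardness of monomial symmetric polynomials [Curticapean et al., 2022] and, in privacy, the #P-hardness of optimal composition [Murtagh and Vadhan, 2016].

Several ingredients of our proof are known. Stationary phase for such integrals was studied by Duistermaat et al. [1983]. The differential equation in Appendix B is that of the Dunkl kernel, which Rösler and de Jeu [2002] used for asymptotics. We derive it directly and bound its remainder by averaging, in the manner of Neishtadt [1984]. The sums in Section 3.2 are quadratically signed weight enumerators [Knill and Laflamme, 2001]. That exchange phases other than $\pm1$ add computational power was observed for anyons by Tosta et al. [2019].

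## 2 Preliminaries

Since $Z$ depends only on the spectra $a$ and $b$ of its arguments, we also write $Z(a,b)$. Put

$$U(\mathbf O)=\sum_{j,k}a_jb_kO_{jk}^2,\qquad Z_{a,b}(z)=\int e^{zU(\mathbf O)}\,d\mathbf O\quad(z\in\mathbb C).$$

An *integer spectrum* is a strictly increasing vector of positive integers. For integer spectra we have $0\le U\le K$, where $K=\sum_ja_jb_j$, because $(O_{jk}^2)$ is doubly stochastic. Hence $Z_{a,b}$ is entire and $|Z_{a,b}(z)|\le e^{K|z|}$. We write $N=d(d-1)/2$ and $\Delta(a)=\prod_{j<k}(a_k-a_j)$.

Hardness is under polynomial-time Turing reductions. We reduce from computing the number $\operatorname{pm}(G)$ of perfect matchings of a graph, which is #P-hard [Valiant, 1979]. The reduction uses three standard tools. The first two are proved in Appendix A.

**Analytic Continuation.** Accurate values of an entire function on a small interval determine its values far away.

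**Lemma 2.** *Let $f$ be entire, with $|f|\le F$ on the circle $|\zeta|=5\rho$. Let $z,z_0,\dots,z_J$ have modulus at most $\rho$, with the $z_j$ at least $\delta$ apart. Given each $f(z_j)$ within $\eta$, Lagrange interpolation gives $f(z)$ within $2^{-J}F+(J+1)(2\rho/\delta)^J\eta$.*

**Extrapolation to Infinity.** We use Richardson extrapolation in the following form.

**Lemma 3.** *Let $J\ge1$, $\omega>0$ and $0\le t_0\le\omega$. For $l=1,\dots,J+1$, put $t_l=t_0+\omega l$ and $\gamma_l=\prod_{1\le k\le J+1,\,k\ne l}t_l/(t_l-t_k)$. If $p$ is a polynomial of degree at most $J$ and $|y_l-p(1/t_l)|\le\eta$ for all $l$, then $|\sum_l\gamma_ly_l-p(0)|\le8\cdot6^J\eta$.*

**Stationary Phase.** We need only the leading term, with no uniformity in the dimension.

**Lemma 4** (Hörmander [1983], Theorem 7.7.5)**.** *Let $f$ and $g$ be smooth real functions on a closed Riemannian manifold of dimension $N$. Suppose that each critical point $p$ of $f$ has a nonsingular Hessian $H_p$, of signature $s_p$. As $t\to+\infty$,*

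$$t^{N/2}\int g\,e^{\mathrm itf}\,d\mathrm{vol}=(2\pi)^{N/2}\sum_p\frac{g(p)\,e^{\mathrm itf(p)+\mathrm i\pi s_p/4}}{|\det H_p|^{1/2}}+o(1).$$

## 3 Counting Matchings with Normalizing Constants

**Theorem 1.** *The following problem is #P-hard. Given an integer spectrum $v$ in unary, a rational $0<z\le1/(4\|v\|_2^2)$, and $m$ in unary, output a rational within $2^{-m}$ of $Z(zv,v)$.*

The reduction passes through a polynomial. For integer spectra $a,b$ and a permutation $\sigma\in S_d$, let $\operatorname{inv}(\sigma)$ be its number of inversions, and define

$$E_\sigma=\sum_ja_jb_{\sigma(j)},\qquad Q_{a,b}(y)=\sum_{\sigma\in S_d}\mathrm i^{\operatorname{inv}(\sigma)}\,y^{E_\sigma}.$$

The coefficients are Gaussian integers. By the rearrangement inequality, $Q_{a,b}$ is monic of degree $K$.

We first show that $Q_{a,b}$ is the leading term of $Z_{a,b}$ on the imaginary axis. What matters is that the remainder is exponentially small at arguments of polynomial size. The proof is in Appendix B.

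**Lemma 5.** *Let $a,b$ be integer spectra of length $d\ge2$, and let $J\ge N$ be an integer. Put*

$$R=7(N+2)(N+J),\qquad c=\frac{e^{-\mathrm i\pi N/4}\,\pi^{-d/2}\prod_{k=1}^d\Gamma(k/2)}{\sqrt{\Delta(a)\Delta(b)}} .$$

*There are $2\pi$-periodic functions $q_0,\dots,q_J$, with $q_0(t)=Q_{a,b}(e^{\mathrm it})$, such that for all $t\ge12R$,*

$$\Big|c^{-1}t^{N/2}Z_{a,b}(\mathrm it)-\sum_{j=0}^Jq_j(t)\,t^{-j}\Big|\le3\cdot d!\cdot12^{-J}.$$

Next, this polynomial is hard to compute. The construction is in Section 3.2.

**Lemma 6.** *From a graph $G$ one can construct, in polynomial time, integer spectra $a,b$ with polynomially bounded entries such that $\operatorname{pm}(G)$ is computable in polynomial time from $Q_{a,b}$.*

Finally, the two spectra may be taken equal, as the Frobenius utility of Section 1.1 requires.

**Lemma 7.** *Let $a,b$ be integer spectra, $S=\sum_jb_j$ and $L=2S+2K+1$. Put $v=(b_1,\dots,b_d,L+a_1,\dots,L+a_d)$. Then $v$ is an integer spectrum, and $Q_{a,b}$ is computable in polynomial time from $Q_{v,v}$.*

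*Proof.* The vector $v$ is increasing because $L>b_d$. A permutation that sends some index of the second half into the second half has exponent at least $L^2$. Every other permutation exchanges the halves. It is described by a map $\sigma$ from the second half to the first and a map $\tau^{-1}$ from the first to the second. Its exponent is $2LS+E_\sigma+E_\tau<L^2$, and it has $d^2+\operatorname{inv}(\sigma)+\operatorname{inv}(\tau)$ inversions.

The terms of $Q_{v,v}$ of degree below $L^2$ therefore sum to $\mathrm i^{d^2}y^{2LS}Q_{a,b}(y)^2$. A monic polynomial is recovered from its square one coefficient at a time, starting from the top. $\square$

Algorithm 1 combines these steps.

---

**Algorithm 1** Counting Perfect Matchings

---

**Input:** A graph $G$ and an oracle for the problem of Theorem 1.

1. Construct $v$ using Lemmas 6 and 7, and let $d$ be its length. Put $K=\|v\|_2^2$ and $J=d^2+8$. Take $R$ and $c$ from Lemma 5 for the pair $(v,v)$.

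2. For $r=0,\dots,K$:

   (a) Let $t_l=\frac{2\pi r}{K+1}+4\pi Rl$ for $l=1,\dots,J+1$.

   (b) Using the oracle and Lemma 2, compute $y_l$ within $12^{-J}$ of $c^{-1}t_l^{N/2}Z_{v,v}(\mathrm it_l)$.

   (c) Let $\hat q_r=\sum_l\gamma_ly_l$, with $\gamma_l$ as in Lemma 3.

3. For $E=0,\dots,K$, round $\frac1{K+1}\sum_r\hat q_r\,e^{-2\pi\mathrm irE/(K+1)}$ to the nearest Gaussian integer.

4. Treat these numbers as the coefficients of $Q_{v,v}$, and decode $\operatorname{pm}(G)$ using Lemmas 7 and 6.

---

*Proof of Theorem 1.* The numbers $d,K,J,R$ and $\rho=4\pi R(J+2)$ are polynomially bounded in the size of $G$, and every $t_l$ is at most $\rho$.

For step (b), query the oracle at $z_j=(j+1)/(4K(J'+1))$ for $j=0,\dots,J'$. Apply Lemma 2 with degree $J'$ and $F=e^{5\rho K}$. The logarithm of $|c^{-1}t_l^{N/2}|$ is polynomially bounded. Hence polynomially large $J'$, and then polynomially large $m$, give the required accuracy.

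For fixed $r$, the points $t_l$ are congruent modulo $2\pi$ and exceed $12R$. By Lemma 5, each $y_l$ is within $4\cdot d!\cdot12^{-J}$ of $p(1/t_l)$, for a single polynomial $p$ of degree at most $J$ with $p(0)=Q_{v,v}(e^{2\pi\mathrm ir/(K+1)})$. Lemma 3 gives

$$|\hat q_r-p(0)|\le32\cdot d!\cdot2^{-J}\le\tfrac18 .$$

Step 3 is an inverse discrete Fourier transform, so each coefficient of $Q_{v,v}$ is also obtained within $1/8$. Carrying out the arithmetic with polynomially many bits adds less than $1/8$. The rounding is therefore exact. $\square$

### 3.1 Comparison with Tractable Cases

**Comparison to the Unitary Group.** For distinct spectra, the complex integral equals

$$\Big(\prod_{k=1}^{d-1}k!\Big)\frac{\det(e^{a_jb_k})}{\Delta(a)\Delta(b)} .$$

So the complex version of the problem in Theorem 1 can be solved in polynomial time. The analogue of $Q_{a,b}$ has $(-1)^{\operatorname{inv}(\sigma)}$ in place of $\mathrm i^{\operatorname{inv}(\sigma)}$, and is the determinant $\det(y^{a_jb_k})$.

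**Comparison to Amin et al. [2019].** The density of the frame produced by iterative sampling involves only integrals of $\exp(\theta^\top\mathbf A\theta)$ over spheres. Moments of a quadratic form on the sphere are computable in polynomial time [Ge et al., 2021]. A Taylor series then gives $m$ bits of each integral in time polynomial in $d$, $\|\mathbf A\|$ and $m$. The hardness comes from normalizing the eigenvectors jointly.

### 3.2 Encoding a Graph in Two Spectra

We now prove Lemma 6. Exchanging two adjacent rows of a determinant only changes its sign. In $Q_{a,b}$, the exchange multiplies some terms by $\mathrm i$ and others by $-\mathrm i$. We use this to create an interaction between any two bits.

**Step 1: Reading several statistics at once.** Let $r$ be a constant, and let $f_p,g_p:[d]\to\mathbb Z$, for $0\le p<r$, be polynomially bounded. Define

$$T_p(\sigma)=\sum_jf_p(j)\,g_p(\sigma(j)).$$

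Adding a constant to $f_p$ or $g_p$ shifts $T_p$ by a known amount independent of $\sigma$. So we may assume that all values lie in $[0,D]$, with $D\ge d$. Put $f_r(j)=g_r(j)=j$ and $M=dD^2+1$, and let

$$a_j=\sum_{p=0}^rf_p(j)M^p,\qquad b_k=\sum_{q=0}^rg_q(k)M^{(r+1)q}.$$

These vectors are polynomially bounded, and their leading digits make them positive and increasing. Moreover,

$$E_\sigma=\sum_{p,q}M^{p+(r+1)q}\sum_jf_p(j)\,g_q(\sigma(j)).$$

The powers of $M$ are distinct and each inner sum is less than $M$. Hence every $T_p(\sigma)$ is a base-$M$ digit of $E_\sigma$. By grouping the coefficients of $Q_{a,b}$, we can sum $\mathrm i^{\operatorname{inv}(\sigma)}$ over the permutations with any prescribed values of $T_0,\dots,T_{r-1}$.

**Step 2: Matchings as a signed sum.** Let $G=(V,\mathcal E)$, with $|V|\ge2$ even. Introduce one bit for each vertex and each edge, and number the bits $0,\dots,h-1$. Let

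$$\Phi(x)=\sum_{u\in V}x_u\Big(1+\sum_{e\ni u}x_e\Big).$$

Summing $(-1)^{\Phi(x)}$ over the vertex bits gives $2^{|V|}$ if the chosen edges have odd degree at every vertex, and zero otherwise. Such a set with $|V|/2$ edges is a perfect matching. Thus

$$\sum_{x:\ \sum_{e}x_e=|V|/2}(-1)^{\Phi(x)}=2^{|V|}\operatorname{pm}(G).\tag{1}$$

**Step 3: Bits as permutations.** Take $d=2h^2$ rows and $d$ columns. Label both by pairs $(u,s)$ with $0\le u<h$ and $0\le s<2h$. Give the assignment of row $(u,s)$ to column $(u',s')$ the cost

$$(u-u')^2+\big((s'-s)(s'-s-1)(s'-s-1+2h)\big)^2 .$$

This is a sum of ten products of a row function and a column function. It vanishes exactly when $u'=u$ and $s'\in\{s,s+1\}$ modulo $2h$. For each $u$, the assignments of cost zero form one even cycle, which has two perfect matchings. So the bijections of total cost zero are exactly

$$\sigma_x:(u,s)\mapsto(u,\ s+x_u\bmod 2h),\qquad x\in\{0,1\}^h .$$

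**Step 4: Choosing the orders.** Any ordering of the rows and of the columns identifies $\sigma_x$ with an element of $S_d$. Whether two given rows form an inversion depends on at most two bits. Therefore

$$\operatorname{inv}(\sigma_x)=I_\varnothing+\sum_uI_ux_u+\sum_{u<u'}I_{uu'}x_ux_{u'} ,$$

with integer coefficients that can be found by evaluating at the points $x$ with at most two ones. Flipping one bit composes $\sigma_x$ with a cycle of length $2h$, which always changes the parity. Hence every $I_{uu'}$ is even.

For each pair $u<u'$, order four of the columns as

$$(u,2u'+1)<(u',2u+1)<(u,2u')<(u',2u),$$

and put row $(u,2u')$ immediately before row $(u',2u)$. Different pairs use disjoint rows and disjoint columns, so these requirements extend to total orders.

These two rows form an inversion exactly when $x_u=0$ and $x_{u'}=1$. Since they are adjacent, exchanging them changes $\operatorname{inv}(\sigma_x)$ by $1-2(1-x_u)x_{u'}$. This adds $2$ to $I_{uu'}$ and leaves all other quadratic coefficients unchanged.

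Deciding on the exchange separately for each pair, we make the quadratic part of $\operatorname{inv}(\sigma_x)$ agree with that of $2\Phi(x)$ modulo $4$. For the final orders, we can then compute $\ell_u\in\{0,1,2,3\}$ such that

$$\operatorname{inv}(\sigma_x)+\sum_u\ell_ux_u\equiv I_\varnothing+2\Phi(x)\pmod 4 .$$

Substituting into (1) gives

$$\sum_{x:\ \sum_ex_e=|V|/2}\mathrm i^{\operatorname{inv}(\sigma_x)}\;\mathrm i^{\sum_u\ell_ux_u}=\mathrm i^{I_\varnothing}\,2^{|V|}\operatorname{pm}(G).\tag{2}$$

**Step 5: Evaluating the sum.** We have $x_u=1$ exactly when row $(u,0)$ goes to a column with $s'=1$. So on the bijections $\sigma_x$, the quantity $\sum_u\ell_ux_u$ is the statistic of Step 1 with $f=\ell_u\mathbf 1[s=0]$ and $g=\mathbf 1[s'=1]$. Likewise, $\sum_ex_e$ is the statistic with $f=\mathbf 1[u\in\mathcal E]\mathbf 1[s=0]$ and the same $g$.

Apply Step 1 with $r=12$ to these two statistics and the ten that make up the cost. The left side of (2) can then be read from $Q_{a,b}$. This proves Lemma 6. $\square$

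## 4 Consequences

The proofs for this section are in Appendix C. Throughout, $m$ is given in unary. We begin with the privacy loss of Section 1.1.

**Corollary 1.** *Fix a rational $\epsilon>0$. Given rational weights, rational neighboring datasets $\mathbf X,\tilde{\mathbf X}$, and $m$, it is #P-hard to compute $\epsilon(\mathbf X,\tilde{\mathbf X})$ for the joint mechanism within $2^{-m}$.*

The same integral governs inference from eigenvalues, whether their randomness comes from sampling or from privacy noise.

**Corollary 2.** *In each of the following models, it is #P-hard to compute the log-density of the eigenvalues within $2^{-m}$, given rational parameters and a rational point.*

1. *The matrix is $\mathbf X\mathbf X^\top$, where $\mathbf X$ has $d+1$ independent $\mathcal N(0,\mathbf\Sigma)$ columns and $\mathbf I\preceq\mathbf\Sigma\preceq2\mathbf I$.*
2. *The matrix is $\mathbf C+\mathbf G$, where $\mathbf C\succeq0$ and $\mathbf G$ is real symmetric with density proportional to $\exp(-\|\mathbf G\|_F^2/2)$.*

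The zonal polynomials $C_\lambda$ are the real analogues of the Schur polynomials, which are determinants. For them the statement involves no precision parameter.

**Corollary 3.** *Given a partition $\lambda$ in unary and positive integers $x_1,\dots,x_d$, it is #P-hard to compute the rational number $C_\lambda(x_1,\dots,x_d)$.*

The spectra of Section 3.2 have a special arithmetic structure, but the hardness does not depend on it. We show this by the random-line argument of Lipton [1991].

**Theorem 2.** *Suppose that a randomized algorithm runs in time polynomial in $d$ and $m$ and, for all $d$ and $m$, has the following property. When $(a,b)$ is uniform on $\{0,2^{-m},\dots,1-2^{-m}\}^{2d}$, it returns $Z(a,b)$ within $2^{-m}$ with probability at least $1-1/m$. Then every #P function is computable in randomized polynomial time with bounded error.*

## 5 Conclusion

Unless $\mathrm{FP}=\#\mathrm P$, the orthogonal Harish-Chandra–Itzykson–Zuber integral has no formula that can be evaluated to $m$ bits in polynomial time. This excludes, for example, an efficiently constructible determinant or Pfaffian of polynomial size with efficiently computable entries. The barrier applies both to the joint exponential mechanism and to the classical likelihood of sample eigenvalues.

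Two questions remain. The first is whether the real mechanism can be sampled in polynomial time for arbitrary weights. The permanent is hard to compute exactly but has a randomized approximation scheme [Jerrum et al., 2004], and $Z$ may behave in the same way. The second is whether hardness persists when the weights take a bounded number of values, since our reduction uses $d$ distinct weights.

## A Proofs for Interpolation

*Proof of Lemma 2.* Let $p$ interpolate the exact values. Hermite's remainder formula gives

$$f(z)-p(z)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=5\rho}\frac{f(\zeta)}{\zeta-z}\prod_{j=0}^J\frac{z-z_j}{\zeta-z_j}\,d\zeta .$$

Each factor of the product has modulus at most $1/2$, so $|f(z)-p(z)|\le\frac54F\,2^{-J-1}$. Each of the $J+1$ Lagrange basis polynomials has modulus at most $(2\rho/\delta)^J$ at $z$, which bounds the effect of the errors in the data. $\square$

*Proof of Lemma 3.* The $\gamma_l$ are the Lagrange weights at $0$ for the nodes $1/t_l$, so $\sum_l\gamma_l\,p(1/t_l)=p(0)$. Since $t_l\le\omega(J+2)$,

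$$\sum_l|\gamma_l|\le\sum_l\frac{(J+2)^J}{(l-1)!\,(J+1-l)!}=\frac{2^J(J+2)^J}{J!}\le e^2(2e)^J\le8\cdot6^J.\qquad\square$$

## B Proofs for the Asymptotic Expansion

Fix integer spectra $a,b$. We split $Z_{a,b}$ into $d!$ pieces. For $\sigma\in S_d$, let

$$p_\sigma(\mathbf O)=\prod_jO_{j,\sigma(j)},\qquad\varphi_\sigma(z)=\operatorname{sgn}(\sigma)\int\det(\mathbf O)\,p_\sigma(\mathbf O)\,e^{zU(\mathbf O)}\,d\mathbf O .$$

Since $\det(\mathbf O)^2=1$, we have $\sum_\sigma\varphi_\sigma=Z_{a,b}$.

**Lemma 8.** *With $\tau$ ranging over the $N$ transpositions,*

$$z\varphi_\sigma'(z)=\Big(zE_\sigma-\frac N2\Big)\varphi_\sigma(z)+\frac12\sum_\tau\varphi_{\sigma\tau}(z).$$

*Proof.* Let $\mathbf S=\mathbf O\operatorname{diag}(b)\mathbf O^\top$, so that $U=\sum_ja_jS_{jj}$. From $\mathbf S\mathbf O=\mathbf O\operatorname{diag}(b)$ we get

$$S_{jj}O_{j,\sigma(j)}=b_{\sigma(j)}O_{j,\sigma(j)}-\sum_{k\ne j}S_{jk}O_{k,\sigma(j)} .$$

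Multiply by $a_j\prod_{l\ne j}O_{l,\sigma(l)}$ and sum over $j$. This gives

$$Up_\sigma=E_\sigma p_\sigma-\sum_{j<k}S_{jk}h_{jk},\tag{3}$$

where

$$h_{jk}=\big(a_jO_{k,\sigma(j)}O_{k,\sigma(k)}+a_kO_{j,\sigma(j)}O_{j,\sigma(k)}\big)\prod_{l\ne j,k}O_{l,\sigma(l)} .$$

Fix $j<k$ and $\tau=(j\ k)$. Let $\partial$ be the derivative along rotations of rows $j$ and $k$, so that $\partial O_{jl}=O_{kl}$ and $\partial O_{kl}=-O_{jl}$. Then

$$\partial U=2(a_j-a_k)S_{jk},\qquad\partial h_{jk}=-(a_j-a_k)(p_\sigma+p_{\sigma\tau}),\qquad\partial\det\mathbf O=0 .$$

By invariance of the Haar measure, $\partial(\det(\mathbf O)h_{jk}e^{zU})$ has integral zero. Dividing by $2(a_j-a_k)$ gives

$$z\int\det(\mathbf O)\,S_{jk}h_{jk}\,e^{zU}\,d\mathbf O=\frac12\int\det(\mathbf O)\,(p_\sigma+p_{\sigma\tau})\,e^{zU}\,d\mathbf O .$$

Now integrate (3) against $z\operatorname{sgn}(\sigma)\det(\mathbf O)e^{zU}$, and use $\operatorname{sgn}(\sigma\tau)=-\operatorname{sgn}(\sigma)$. $\square$

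For $t>0$, define $\psi_\sigma(t)=t^{N/2}e^{-\mathrm itE_\sigma}\varphi_\sigma(\mathrm it)$.

**Lemma 9.** *As $t\to\infty$, $\psi_\sigma(t)\to c\,\mathrm i^{\operatorname{inv}(\sigma)}$, with $c$ as in Lemma 5.*

*Proof.* Give $O(d)$ the invariant metric $\frac12\operatorname{tr}(\mathbf\Omega^\top\mathbf\Omega')$ on antisymmetric matrices. Its volume is the product of the areas of the spheres $\mathcal S^0,\dots,\mathcal S^{d-1}$, namely $\prod_{k=1}^d2\pi^{k/2}/\Gamma(k/2)$.

By the formula for $\partial U$, a point is critical for $U$ exactly when $\mathbf S$ is diagonal. Since the $b_k$ are distinct, this means that $\mathbf O$ is a signed permutation matrix. The amplitude $\operatorname{sgn}(\sigma)\det(\mathbf O)p_\sigma$ equals $1$ at the $2^d$ such matrices with pattern $\sigma$, and vanishes at the others. If $\mathbf O_0$ has pattern $\sigma$, then

$$U(e^{\mathbf\Omega}\mathbf O_0)=E_\sigma-\sum_{j<k}(a_k-a_j)(b_{\sigma(k)}-b_{\sigma(j)})\,\Omega_{jk}^2+O(\|\mathbf\Omega\|^3).$$

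So the Hessian has one positive eigenvalue for each inversion, and its signature is $2\operatorname{inv}(\sigma)-N$. Its determinant has modulus $2^N\Delta(a)\Delta(b)$ for every $\sigma$. By Lemma 4, the limit is

$$\frac{2^d\,\pi^{N/2}\,e^{-\mathrm i\pi N/4}\,\mathrm i^{\operatorname{inv}(\sigma)}}{\operatorname{vol}(O(d))\sqrt{\Delta(a)\Delta(b)}}=c\,\mathrm i^{\operatorname{inv}(\sigma)}.\qquad\square$$

*Proof of Lemma 5.* By Lemma 8, the vector $\psi=(\psi_\sigma)$ satisfies

$$t\psi'(t)=\mathbf M(t)\psi(t),\qquad M_{\sigma,\sigma\tau}(t)=\tfrac12e^{\mathrm it(E_{\sigma\tau}-E_\sigma)},$$

where all other entries of $\mathbf M$ are zero. For $\tau=(j\ k)$, the frequency $E_{\sigma\tau}-E_\sigma=-(a_j-a_k)(b_{\sigma(j)}-b_{\sigma(k)})$ is a nonzero integer. Thus $\mathbf M$ is $2\pi$-periodic and $\langle\mathbf M\rangle=0$, where $\langle\cdot\rangle$ denotes the mean over a period. We use the $\ell_\infty$ norm and its operator norm, so that $\|\mathbf M(t)\|\le N$.

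*Periodic coefficients.* We construct $2\pi$-periodic matrices $\mathbf G_j$ with $\langle(j\mathbf I+\mathbf M)\mathbf G_j\rangle=0$. Start from $\mathbf G_0=\mathbf I$, and set

$$\mathbf H_{j+1}(t)=\int_0^t(j\mathbf I+\mathbf M)\mathbf G_j,\qquad\mathbf G_{j+1}=\mathbf H_{j+1}-\frac{\big\langle((j+1)\mathbf I+\mathbf M)\mathbf H_{j+1}\big\rangle}{j+1}.$$

The condition at $j$ makes $\mathbf H_{j+1}$ periodic, and $\langle\mathbf M\rangle=0$ gives the condition at $j+1$. Taking suprema over $t$, we have $\|\mathbf G_{j+1}\|\le(N+2)\cdot2\pi(j+N)\|\mathbf G_j\|$. Hence $\|\mathbf G_j\|\le R^j$ for $j\le J$.

*The remainder.* Let $\mathbf P(t)=\sum_{j=0}^J\mathbf G_j(t)t^{-j}$. Since $\mathbf G_{j+1}'=(j\mathbf I+\mathbf M)\mathbf G_j$,

$$\mathbf P'=t^{-1}\mathbf M\mathbf P-t^{-J-1}(J\mathbf I+\mathbf M)\mathbf G_J .$$

For $t\ge12R$ we have $\|\mathbf P-\mathbf I\|\le1/11$, so $\|\mathbf P\|$ and $\|\mathbf P^{-1}\|$ are at most $1.1$. The vector $\chi=\mathbf P^{-1}\psi$ satisfies

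$$\chi'=t^{-J-1}\mathbf P^{-1}(J\mathbf I+\mathbf M)\mathbf G_J\,\chi .$$

Because $J\ge N$, the norm of this coefficient matrix has integral at most $\delta=2.2\cdot12^{-J}$ over $[12R,\infty)$.

Since $\mathbf P\to\mathbf I$, the vector $\chi$ tends to the limit $\psi(\infty)$ of Lemma 9, whose norm is $|c|$. Grönwall's inequality, applied backward from infinity, gives $\|\chi(t)-\psi(\infty)\|\le(e^\delta-1)|c|\le1.1\,\delta|c|$. Therefore

$$\|\psi(t)-\mathbf P(t)\psi(\infty)\|\le3\cdot12^{-J}|c|\qquad(t\ge12R).$$

Finally, $t^{N/2}Z_{a,b}(\mathrm it)=\sum_\sigma e^{\mathrm itE_\sigma}\psi_\sigma(t)$. The lemma follows with

$$q_j(t)=c^{-1}\sum_\sigma e^{\mathrm itE_\sigma}\big(\mathbf G_j(t)\psi(\infty)\big)_\sigma.\qquad\square$$

## C Proofs for the Consequences

Let $(v,z,m_0)$ be an instance of the problem in Theorem 1. Put $\mathbf V=\operatorname{diag}(v)$ and $K=\|v\|_2^2$, so that $zK\le1/4$. Since $1\le Z(zv,v)\le e^{1/4}$, it suffices to approximate either this number or its logarithm.

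*Proof of Corollary 1.* Let $w=v/v_d$ and $T=\lceil1/\epsilon\rceil$. Consider the dataset with $Tv_j$ copies of $se_j$ for each $j$, where $s^2=2v_dz/(\epsilon T)\le1/2$. Its normalizing constant is $Z(\frac\epsilon2Ts^2\mathbf V,\mathbf W)=Z(zv,v)$. The function $\log Z(zv,v)$ is $K$-Lipschitz in $z$, so we may replace $s$ by a rational approximation with polynomially many bits.

Build this dataset from the all-zero one, whose constant is $1$, by replacing one column at a time. By Lemma 1, the privacy losses along the way sum to the logarithm of the final constant minus a known rational. There are polynomially many terms. $\square$

*Proof of Corollary 2.* In both models, the density of the eigenvalues $\ell$ is a Jacobian independent of the parameter, times the average of the matrix density over $\mathbf O\operatorname{diag}(\ell)\mathbf O^\top$ [Muirhead, 1982, Section 3.2]. In the first model this gives

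$$\frac{f_{\mathbf\Sigma}(\ell)}{f_{\mathbf I}(\ell)}=\det(\mathbf\Sigma)^{-(d+1)/2}\,Z\big(\tfrac12(\mathbf I-\mathbf\Sigma^{-1}),\operatorname{diag}(\ell)\big).$$

Take $\ell=v$ and $\mathbf\Sigma^{-1}=\mathbf I-2z\mathbf V$, whose diagonal entries lie in $[1/2,1]$. In the second model,

$$\frac{f_{\mathbf C}(\ell)}{f_{\mathbf 0}(\ell)}=e^{-\|\mathbf C\|_F^2/2}\,Z(\mathbf C,\operatorname{diag}(\ell)).$$

Take $\ell=v$ and $\mathbf C=z\mathbf V$. In each case, two log-densities determine $\log Z(zv,v)$. $\square$

*Proof of Corollary 3.* Write $\mathbf Y_{[k]}$ for the leading $k\times k$ block of $\mathbf Y$. For $\lambda$ with at most $d$ parts and positive definite $\mathbf A$,

$$\frac{C_\lambda(\mathbf A)}{C_\lambda(\mathbf I)}=\int\prod_{k=1}^d\det\big((\mathbf O^\top\mathbf A\mathbf O)_{[k]}\big)^{\lambda_k-\lambda_{k+1}}\,d\mathbf O$$

[Faraut and Korányi, 1994, Chapter XI]. Let $u$ list the entries of $v$ in decreasing order, with $u_{d+1}=0$. With $\mathbf Y=\mathbf O^\top\mathbf V\mathbf O$, define

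$$g(s)=\int\exp\Big(\sum_k(u_k-u_{k+1})\,s^{-1}\operatorname{tr}\log(\mathbf I+sz\mathbf Y_{[k]})\Big)\,d\mathbf O .$$

The eigenvalues of $z\mathbf Y_{[k]}$ lie in $[0,1/4]$. So $g$ is analytic on a neighborhood of the closed unit disc, with $g(0)=Z(zv,v)$. On that disc the exponent has modulus at most $2z\sum_ku_kY_{kk}\le1/2$, and hence $|g|\le2$. By Cauchy's estimates, $g$ is within $12^{-J}$ of its Taylor polynomial of degree $J$ whenever $|s|\le1/12$.

For a positive integer $T$,

$$g(1/T)=\frac{C_{Tu}(\mathbf I+z\mathbf V/T)}{C_{Tu}(\mathbf I)} .$$

By homogeneity we can clear denominators, so two evaluations at positive integers give this value exactly. Lemma 3, with $t_0=0$ and $\omega=12$, then gives $g(0)$ within $8\cdot2^{-J}$. Take $J=m_0+3$. All partitions used have polynomial size. $\square$

*Proof of Theorem 2.* Let $x^*=(zv_dv,\ v/v_d)\in[0,1]^{2d}$, so that $Z(x^*)=Z(zv,v)$. Draw $x^0$ uniformly from $[0,1)^{2d}$, and put

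$$x(\tau)=x^0+\tau(x^*-x^0),\qquad f(\tau)=Z(x(\tau)).$$

The function $f$ is entire. For $|\tau|=5$, each coordinate of $x(\tau)$ has modulus at most $6$, so $|f(\tau)|\le e^{36d}$.

Let $J=52d+m_0+1$ and $\tau_j=j/(4dJ)$ for $j=0,\dots,J$. Each $x(\tau_j)$ is uniform on a subcube of $[0,1)^{2d}$ of volume $(1-\tau_j)^{2d}\ge1/2$. Round it down to the grid of mesh $2^{-m}$ and run the assumed algorithm. Each grid point has at most twice its uniform probability, so all calls succeed with probability at least $1-2(J+1)/m$. The first $3m$ bits of each coordinate of $x^0$ determine the rounded points, except with probability $O(dJ2^{-2m})$.

On the unit cube, each partial derivative of $Z$ has modulus at most $e^d$. Successful calls therefore give $f(\tau_j)$ within $\eta=(1+2de^d)2^{-m}$. Lemma 2 with $\rho=1$ gives $f(1)$ within

$$2^{-J}e^{36d}+(J+1)(8dJ)^J\eta .$$

Take $m$ to be a sufficiently large constant multiple of $J\log(dJ)$. Then the error is at most $2^{-m_0}$, with probability at least $3/4$. Taking medians of repeated runs makes every oracle call of Algorithm 1 correct with high probability. $\square$
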